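\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\setlist[enumerate]{label=(\roman*),itemsep=2pt}

\title{Bullwhip Effect of Supply Networks under AR(1) Demand:\\ Sharp Thresholds for the Impact of Layer Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layer-wise bullwhip effect (BWE) measures how much one layer of a supply network amplifies the variability of the orders it receives. Y\"u, Cai, and Gao concluded that, under heterogeneous demand, its average falls as the network becomes wider. Their argument concerns the first layer and sufficiently large widths. We treat all layers and all widths, for order-up-to suppliers with a common moving average window $P$ and one lead time per layer. The markets are independent AR(1) processes with equal noise variances and IID nonnegative coefficients from a nondegenerate distribution. We show that (i) for $P\ge3$, if the coefficients do not exceed the root $\varphi_P^*\in(0,1)$ of $\varphi^2+\varphi^4+\dots+\varphi^{2P}=P\varphi^P$, each added market lowers every positive moment of the BWE in every layer; (ii) if they lie in a compact subinterval of $(\varphi_P^*,1)$, each added market raises the average BWE in all sufficiently deep layers; and (iii) width lowers the mean square BWE for all such distributions exactly up to a critical layer. For large $P$ and lead times $O(P)$, this is the layer where the cumulative variance amplification of white noise crosses $(3/8+o(1))P^3$. Finally, with a common nonzero linear trend, the mean square BWE decreases at all sufficiently large widths, for every $P$ and in every layer.
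\end{abstract}

\section{Introduction}\label{sec:intro}

Orders in a supply network tend to fluctuate more than the market demand that triggers them. This bullwhip effect (BWE) raises inventory and capacity costs \citep{lee1997}. Since a network usually serves many markets with different demand patterns, it is natural to hope that combining them will weaken the amplification. We address two questions. Does every additional market lower the BWE? Is the answer the same for the retailers and for the suppliers several layers above them?

The starting point is the work of \citet{yu2022}, who call the number $M$ of markets the layer width. Their Proposition~4 states that the average layer-wise BWE decreases with $M$ when the markets follow AR(1) processes with IID coefficients. Their Proposition~5 adds a linear trend and requires a moving average window $P\le2$. The arguments consider the mean square BWE of the first layer and rest on a Taylor expansion, for widths above an unspecified constant. We show that the restriction to large widths can be removed in the stationary case, whereas the passage to upstream layers can reverse the conclusion.

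We assume independent markets with equal noise variances, a common window $P$, and equal lead times within each layer. For nonnegative AR(1) coefficients with a nondegenerate distribution, we make four contributions. \textbf{First}, we find the exact persistence threshold $\varphi_P^*$. Below it, all positive moments of the BWE strictly decrease with the width, from $M=1$ on, in every layer and for all lead times. For coefficients in a compact interval above it, the mean and the mean square strictly increase with the width in all sufficiently deep layers. \textbf{Second}, we show that the mean square BWE decreases for all coefficient distributions exactly in the layers $l\le l^*$, for a finite critical layer $l^*$. In these layers it is completely monotone in $M$. \textbf{Third}, we locate $l^*$ for large $P$ and lead times $O(P)$, including the sharp constant. \textbf{Fourth}, under a common nonzero linear trend, we prove that the mean square BWE eventually decreases for every $P$ and in every layer. In the first layer it decreases from $M=1$ on if $P\le6$, and for $M\ge P/2$ in general. The order $P$ of this last bound is optimal.

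Section~\ref{sec:lit} discusses related work. Section~\ref{sec:meth} contains the model, the propositions, and their proofs. Section~\ref{sec:num} works out examples, and Section~\ref{sec:conc} concludes.

\section{Literature Review}\label{sec:lit}

Analytical studies of the BWE largely follow two approaches. The statistical approach computes order variances in the time domain. \citet{chen2000} use it for AR(1) demand and moving average forecasts, and the first-layer formula in Eq.~\eqref{eq:V1} goes back to them. Tree-like networks are studied by \citet{sodhi2011} and \citet{dominguez2014}. \citet{chen2012} show that aggregation and seasonality can mask the BWE, which is close in spirit to the effect of a common trend below. Empirical evidence that suppliers smooth their demand through their customer base is given by \citet{osadchiy2021}.

The control-theoretic approach treats a supplier as a linear filter \citep{dejonckheere2003} and was extended to networks by \citet{ouyang2010}. Recently, \citet{long2026} used a linear benchmark of this kind to bound from below the growth of order variance across tiers. \citet{yu2022} combine the two approaches to study the width. Their paper is the closest to this one, and we take the model and the metric from it. We know of no later strengthening of their results on width.

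The squared BWE is a ratio of two random sums, and the tools we apply to it are classical. Leave-one-out comparisons of ratios come from the jackknife \citep{durbin1959}. Averaging over subsamples and applying Jensen's inequality is a standard way to prove monotonicity in the sample size \citep{marshall1965,burda2016}; see \citet{goncalves2026} for a recent extension to products of averages. Writing the mean of a ratio through Laplace transforms is also standard \citep{cressie1981}. What this paper adds is the determination of the layers and demands for which the two sums are ordered in the required way, the resulting thresholds, and the treatment of a trend.

\section{Methodology}\label{sec:meth}

\subsection{Inventory Control Policy}

The $M$ markets form layer $0$. Every order placed in layer $l-1$ goes to a supplier in layer $l$. Suppliers in layer $l$ have lead time $L_l\ge1$ and follow the order-up-to policy, with a moving average forecast over $P\ge1$ periods and with returns allowed. We index layers by all $l\ge1$; a network of finite depth is a truncation. As in \citet{yu2022}, a supplier with inventory position $x$, incoming orders $y^{\rm in}$, and outgoing orders $y^{\rm out}$ obeys
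\[
x(t+1)=x(t)+y^{\rm out}(t)-y^{\rm in}(t),\qquad
y^{\rm out}(t)=-x(t)+\frac{L_l}{P}\sum_{j=1}^P y^{\rm in}(t-j).
\]
Eliminating $x$ and summing over a layer, we find that the total order $Y_l$ of layer $l$ satisfies
\begin{equation}\label{eq:dyn}
Y_l(t)=\Big(1+\frac{L_l}{P}\Big)Y_{l-1}(t-1)-\frac{L_l}{P}\,Y_{l-1}(t-P-1).
\end{equation}
This holds however the links between consecutive layers are arranged.

\subsection{Metric for the Bullwhip Effect}

Market $i$ has demand $c+at+\tilde y_i(t)$, where $\tilde y_i$ is a stationary AR(1) process with coefficient $\varphi_i\in(-1,1)$ and noise variance normalized to one. The $\varphi_i$ are IID, and the processes are independent given the $\varphi_i$. A distribution is \emph{nondegenerate} if it is not a point mass.

Let $V_l(\varphi)$ be the variance of one such AR(1) process after it has passed through $l$ layers, so that $V_0=1/(1-\varphi^2)$. Over a horizon $T$, the trend $at$ has variance $\tau=a^2(T^2-1)/12$. The total demand has slope $Ma$, and Eq.~\eqref{eq:dyn} preserves slopes. Following \citet[Section~4.1.1]{yu2022}, we add the stationary and trend variances. The layer-wise BWE and its moments over the draw of the coefficients are then
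\begin{equation}\label{eq:bwe}
\Phi_l^{(M)}=\left(\frac{\sum_{i=1}^M V_l(\varphi_i)+M^2\tau}{\sum_{i=1}^M V_{l-1}(\varphi_i)+M^2\tau}\right)^{1/2},
\qquad R_{l,q}(M)=\E\Big[\big(\Phi_l^{(M)}\big)^q\Big].
\end{equation}
Thus $R_{l,1}$ is the average BWE and $R_{l,2}$ is the mean square BWE. Stationary demand corresponds to $\tau=0$.

\begin{table}[htb]
\centering
\begin{tabular}{ll}
\toprule
\multicolumn{2}{c}{\textbf{Notations}}\\
$\eta_l=V_l/V_{l-1}$ & Variance ratio of layer $l$ for one market\\
$D_l=V_l-V_{l-1}$ & Variance added by layer $l$ for one market\\
$\Gamma_l=V_l(0)$ & Cumulative variance amplification of white noise\\
$b_l=(1+2L_l/P)^2-1$ & Largest squared gain of layer $l$, minus one\\
$\varphi_P^*$, $l^*$ & Persistence threshold and critical layer (defined below)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Frequency Domain Analysis}

Apart from a delay, Eq.~\eqref{eq:dyn} only combines values that are $P$ periods apart. We may therefore sample the demand every $P$ periods. Let $\omega$ be the frequency of the sampled sequence, and put
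\[
\xi=\sin^2\frac\omega2,\qquad \av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\xi)\,d\omega,\qquad
r=\frac{1-\varphi^P}{1+\varphi^P},\qquad W(\varphi)=\frac{r}{1-\varphi^2}.
\]
The squared gain of layer $l$ is $1+b_l\xi$. The sampled process has autocorrelations $\varphi^{P|j|}$, whose Fourier series is the Poisson kernel
\[
\frac{1-\varphi^{2P}}{1-2\varphi^P\cos\omega+\varphi^{2P}}=\frac{r}{\xi+r^2(1-\xi)}.
\]
It follows that
\begin{equation}\label{eq:V}
V_l(\varphi)=W(\varphi)J_l(r),\qquad
J_l(r)=\av{\frac{G_l(\xi)}{\xi+r^2(1-\xi)}},\qquad G_l(\xi)=\prod_{k=1}^l(1+b_k\xi).
\end{equation}
The zeroth and first Fourier coefficients of the kernel give
\begin{equation}\label{eq:two}
\av{\frac{1}{\xi+r^2(1-\xi)}}=\frac1r,\qquad \av{\frac{\xi}{\xi+r^2(1-\xi)}}=\frac1{1+r}.
\end{equation}
In particular,
\begin{equation}\label{eq:V1}
V_1=V_0+D_1,\qquad D_1(\varphi)=\frac{b_1}{2}\cdot\frac{1-\varphi^P}{1-\varphi^2}.
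\end{equation}
Set $\varphi_1^*=\varphi_2^*=0$. For $P\ge3$, let $\varphi_P^*$ be the root in $(0,1)$ of
\begin{equation}\label{eq:root}
\varphi^2+\varphi^4+\dots+\varphi^{2P}=P\varphi^P.
\end{equation}
Its existence and uniqueness are shown in the next proof. Finally, let
\[
U_l=\{\varphi\in(0,1):V_l'(\varphi)<0\}.
\]
On this set, a more persistent market produces less order variance in layer $l$.

\begin{proposition}\label{prop:single}
For every $P$ and all lead times, the following hold.
\begin{enumerate}
\item We have $1<\eta_l<1+b_l$, and $\eta_l$ is a strictly increasing function of $r$. Hence it strictly decreases in $\varphi\in[0,1)$.
\item The sets $U_l$ are open, $\emptyset=U_0\subseteq U_1\subseteq\cdots$, and their union is $(\varphi_P^*,1)$.
\item The ratio $C_l=\sup_{[0,1)}D_l/\inf_{[0,1)}D_l$ is finite, and $C_1=\max\{P/2,2/P\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
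(i) Fix $r>0$. Let $\nu_l$ be the distribution of $\xi$ whose density with respect to $\av{\cdot}$ is proportional to $G_l(\xi)/(\xi+r^2(1-\xi))$. Then $\eta_l=\E_{\nu_{l-1}}[1+b_l\xi]$, which gives the bounds. Moreover,
\[
\theta_l(r):=-\frac{J_l'(r)}{J_l(r)}=\E_{\nu_l}[g(\xi)],\qquad g(\xi)=\frac{2r(1-\xi)}{\xi+r^2(1-\xi)}.
\]
The function $g$ is continuous and strictly decreasing on $[0,1]$, with $g(1)=0$. Therefore
\[
\theta_l-\theta_{l-1}=\eta_l^{-1}\cov_{\nu_{l-1}}\big(g(\xi),1+b_l\xi\big)<0.
\]
Since $\eta_l=J_l/J_{l-1}$, we obtain $\frac{d}{dr}\log\eta_l=\theta_{l-1}-\theta_l>0$.

(ii) For $0<\xi_1<\xi_2<1$ we have
\[
\nu_l([0,\xi_1])\le\frac{G_l(\xi_1)}{G_l(\xi_2)\,\nu_0([\xi_2,1])}\longrightarrow0\qquad(l\to\infty),
\]
because $b_k\ge4/P$ for all $k$. Hence $\theta_l$ strictly decreases to $0$. Write $\varphi=e^{-s}$ with $s>0$, so that $r=\tanh(Ps/2)$. By Eq.~\eqref{eq:V},
\begin{equation}\label{eq:crit}
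\varphi\in U_l\iff \kappa(s)>\frac P2(1-r^2)\,\theta_l(r),\qquad
\kappa(s):=\frac{d\log W}{ds}=\frac{P}{\sinh Ps}-\frac{2}{e^{2s}-1}.
\end{equation}
So the open sets $U_l$ increase to the set where $\kappa>0$, and clearly $U_0=\emptyset$. Now $\kappa(s)>0$ if and only if
\[
\chi(s):=\frac{2\sinh Ps}{e^{2s}-1}-P=\sum_{j=1}^Pe^{(P-2j)s}-P<0.
\]
For $P\le2$ this holds for every $s>0$. For $P\ge3$, the function $\chi$ is strictly convex, $\chi(0)=0$, $\chi'(0)=-P$, and $\chi(s)\to\infty$. It thus has exactly one positive zero and is negative exactly between $0$ and that zero. The equation $\chi=0$ is Eq.~\eqref{eq:root}.

(iii) With $u=\varphi^2$, the quotient $(1-u^{P/2})/(1-u)$ is a secant slope of $u^{P/2}$. It moves monotonically from $1$ to $P/2$ on $[0,1)$, which gives $C_1$. Since $G_l-G_{l-1}=b_l\xi G_{l-1}$ and $1\le G_{l-1}\le G_{l-1}(1)$, the ratio $D_l/D_1$ lies between $b_l/b_1$ and $G_{l-1}(1)b_l/b_1$. Thus $C_l<\infty$.
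\end{proof}

The inequality $\theta_l>0$ is a differential form of Harnack's inequality for Poisson integrals. The proof shows that it becomes tight far upstream. By part (ii), the \emph{critical layer}
\[
l^*=\min\{l\ge1:U_l\ne\emptyset\}
\]
is finite, and $l\le l^*$ if and only if $U_{l-1}=\emptyset$. Eq.~\eqref{eq:V1} gives $l^*=1$ for $P=1$, where $V_1'(0)<0$, and $l^*\ge2$ for $P\ge2$, where $D_1$ is nondecreasing.

\subsection{Impact of Layer Width and Market Demand on BWE}

\subsubsection{Stationary Demand}

The following is the main result. All its monotonicity statements hold over the whole range $M=1,2,\dots$.

\begin{proposition}\label{prop:main}
Let $\tau=0$, and let the coefficients have a nondegenerate distribution on $[0,1)$.
\begin{enumerate}
\item If $P\ge3$ and the coefficients lie in $[0,\varphi_P^*]$, then $R_{l,q}$ is strictly decreasing for every layer $l$ and every $q>0$.
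\item For any such distribution on $[0,1)$, $R_{l,q}$ is strictly decreasing if $l<l^*$ and $q>0$, or if $l=l^*$ and $q\ge2$.
\item In the cases covered by (i) and (ii), $R_{l,2}$ is completely monotone: its $k$th forward difference, multiplied by $(-1)^k$, is nonnegative for every $k$.
\item If the coefficients lie in an interval $I\subseteq U_{l-1}$, then $R_{k,q}$ is strictly \emph{increasing} for all $k\ge l$ and $0<q\le2$. An interval $I\subseteq U_{l-1}$ of positive length exists if and only if $l>l^*$. Every compact interval in $(\varphi_P^*,1)$ lies in $U_{l-1}$ for all large $l$.
\end{enumerate}
In particular, $R_{l,2}$ decreases for all nondegenerate distributions on $[0,1)$ if and only if $l\le l^*$, and $\varphi_P^*$ in (i) cannot be replaced by a larger number.
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:ratio} below. Each $V_k$ is a rational function, and it is nonconstant because $V_k\ge V_0$ is unbounded. Hence $V_k$ strictly increases on any subinterval of $[0,1)$ that misses $U_k$. By Proposition~\ref{prop:single}(ii), it strictly increases on $[0,\varphi_P^*]$ for every $k$, and on $[0,1)$ for $k<l^*$. Recall also that $\eta_l$ strictly decreases.

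Suppose $V_{l-1}$ strictly increases on an interval containing the coefficients. Take $B=V_{l-1}(\varphi)$ and $\eta=\eta_l(\varphi)$ in the lemma, so that $Z_M=(\Phi_l^{(M)})^2$. Part (a) with $h(z)=z^{q/2}$ shows that $R_{l,q}$ strictly decreases for $q\ge2$. Part (c) gives complete monotonicity, since a decreasing function of $B$ has nonpositive covariance with $B$.

Suppose $V_l$ also strictly increases there. Take $B=V_l(\varphi)$ and $\eta=1/\eta_l(\varphi)$, so that $Z_M=(\Phi_l^{(M)})^{-2}$. Part (b), with the increasing concave function $h(z)=-z^{-q/2}$, shows that $R_{l,q}$ strictly decreases for all $q>0$. This proves (i)--(iii).

In (iv) we have $I\subseteq U_{k-1}$, so both $V_{k-1}$ and $\eta_k$ strictly decrease on $I$. Thus $\eta_k$ is a strictly increasing function of $V_{k-1}$ there, and part (b) applies with $h(z)=z^{q/2}$. The last two assertions of (iv) follow from Proposition~\ref{prop:single}(ii) and compactness.
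\end{proof}

\begin{lemma}\label{lem:ratio}
Let $(B_i,\eta_i)$ be IID copies of $(B,\eta)$, where $B>0$ is nondegenerate and $\eta$ takes values in a compact subset of $(0,\infty)$. Put $Z_M=\sum_{i\le M}B_i\eta_i/\sum_{i\le M}B_i$, and let $h$ be strictly increasing on $(0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item If $\eta$ is a strictly decreasing function of $B$ and $h$ is convex, then $\E[h(Z_M)]$ strictly decreases in $M$.
\item If $\eta$ is a strictly increasing function of $B$ and $h$ is concave, then $\E[h(Z_M)]$ strictly increases in $M$.
\item Let $\E_x$ and $\cov_x$ refer to the distribution reweighted by $Be^{-xB}$. If $\cov_x(\eta,B)\le0$ for all $x>0$, then $\E[Z_M]$ is completely monotone in $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $n=M+1$, $w_i=B_i/\sum_{j\le n}B_j$, and $d_i=w_i\eta_i/Z_n$. Both $(w_i)$ and $(d_i)$ sum to one. For any numbers $f_i$ we have the Chebyshev identity
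\begin{equation}\label{eq:cheb}
\sum_i(w_i-d_i)f_i=\sum_{i,j}(w_id_j-w_jd_i)f_i=-\frac1{Z_n}\sum_{i<j}w_iw_j(\eta_i-\eta_j)(f_i-f_j).
\end{equation}
Omitting the $i$th pair turns $Z_n$ into $Z_{-i}=Z_n(1-d_i)/(1-w_i)$, which is distributed as $Z_M$. Thus
\begin{equation}\label{eq:loo}
\frac1n\sum_iZ_{-i}-Z_n=\frac{Z_n}{n}\sum_i\frac{w_i-d_i}{1-w_i}.
\end{equation}
The numbers $f_i=1/(1-w_i)$ are ordered as the $B_i$ are. In case (a), Eq.~\eqref{eq:cheb} shows that the right side of Eq.~\eqref{eq:loo} is nonnegative, and positive unless all $B_i$ coincide. Hence
\[
\frac1n\sum_ih(Z_{-i})\ge h\Big(\frac1n\sum_iZ_{-i}\Big)\ge h(Z_n),
\]
and the second inequality is strict with positive probability. Taking expectations proves (a). In case (b), both inequalities are reversed.

For (c), let $\psi(x)=\E[e^{-xB}]$ and $\bar\eta(x)=\E_x[\eta]$. The function $\bar\eta$ is bounded, and $\bar\eta'=-\cov_x(\eta,B)\ge0$. Using $1/S=\int_0^\infty e^{-xS}dx$ and integrating by parts, we get
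\[
\E[Z_M]=M\int_0^\infty\E[B\eta e^{-xB}]\,\psi^{M-1}dx=-\int_0^\infty\bar\eta\,(\psi^M)'\,dx=\bar\eta(0+)+\int_0^\infty\psi^M\bar\eta'\,dx.
\]
For $k\ge1$, the $k$th difference times $(-1)^k$ is therefore $\int_0^\infty\psi^M(1-\psi)^k\bar\eta'\,dx\ge0$.
\end{proof}

\begin{rmk}[Negative coefficients]\label{rmk:neg}
For even $P$, each $V_l$ is even, so all our results apply on $(-1,1)$ with $|\varphi|$ in place of $\varphi$. For odd $P$ and $\varphi\in(-1,0]$, the quantity $r$ strictly increases with $|\varphi|$. By Proposition~\ref{prop:single}(i), so do $\eta_l$ and $V_{l-1}=V_0\eta_1\cdots\eta_{l-1}$. For $\tau=0$ and any nondegenerate distribution on $(-1,0]$, Lemma~\ref{lem:ratio}(b) then shows that $R_{l,q}$ strictly increases in every layer, for $0<q\le2$. Proposition~4 of \citet{yu2022} therefore needs a sign condition even in the first layer. Their proof replaces $\varphi^P$ by $|\varphi|^P$.
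\end{rmk}

\begin{rmk}[Unequal market sizes]
Proposition~\ref{prop:main}(iii) remains true for IID noise variances $\sigma_i^2$ that are independent of the coefficients, provided $\log\sigma_i^2$ has a log-concave density $f$. This includes lognormal, gamma, and Pareto variances. Indeed, take $B=\sigma^2V_{l-1}(\varphi)$. Under $\E_x$ and given $\varphi$, the density of $\log B$ at $u$ is proportional to $\exp(u-xe^u)f(u-\log V_{l-1}(\varphi))$. By log-concavity, this family has an increasing likelihood ratio in $\varphi$. So $\E_x[B\mid\varphi]$ is nondecreasing, $\cov_x(\eta_l,B)\le0$, and Lemma~\ref{lem:ratio}(c) applies.
\end{rmk}

\begin{rmk}[Cumulative amplification]
The reversal concerns the ratio of a single layer. Under the assumptions of Proposition~\ref{prop:main}, the mean of $\sum_iV_l(\varphi_i)/\sum_iV_0(\varphi_i)$ strictly decreases in $M$ for every $l\ge1$, by Lemma~\ref{lem:ratio}(a) with $B=V_0$.
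\end{rmk}

We next locate the critical layer. For long windows it is governed by one number, the amplification $\Gamma_{l-1}=\av{G_{l-1}}$ that white noise has undergone before it enters layer $l$.

\begin{proposition}\label{prop:depth}
As $P\to\infty$, we have $\varphi_P^*=1-6P^{-2}+O(P^{-4})$. Fix $\Lambda\ge1$ and $0<\epsilon<3/8$. There is a $P_0$ such that, for $P\ge P_0$, all lead times $1\le L_k\le\Lambda P$, and all $l\ge1$,
\[
\Gamma_{l-1}\le\Big(\frac38-\epsilon\Big)P^3\ \Longrightarrow\ l\le l^*,\qquad\qquad
\Gamma_{l-1}\ge\Big(\frac38+\epsilon\Big)P^3\ \Longrightarrow\ l>l^*.
\]
If all lead times equal $L$, then, uniformly in $1\le L\le\Lambda P$,
\[
l^*=(1+o(1))\,\frac{3\log P}{2\log(1+2L/P)}.
\]
\end{proposition}

\begin{proof}
We decide whether $U_l$ is empty from the size of $\Gamma=\Gamma_l$; the two implications follow on replacing $l$ by $l-1$. All estimates are uniform in $l$ and in the lead times.

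\emph{Bounds on $J_l$.} Let $A=\sum_{k\le l}\log(1+b_k)$ and $\beta=\sum_{k\le l}b_k$. The $b_k$ are bounded in terms of $\Lambda$, so $\beta=O(A)$. We have $1+b\xi\ge(1+b)^\xi$, and the event $\xi\ge1-\delta$ has measure $\frac2\pi\arcsin\sqrt\delta\ge\frac2\pi\sqrt\delta$. Taking $\delta=1/A$ gives
\[
\frac{2e^{A-1}}{\pi\sqrt A}\le\Gamma\le e^A\qquad(A\ge1).
\]
Hence $A\sim\log\Gamma$ and $\beta=O(\log\Gamma)$ as $\Gamma\to\infty$.

Write $G_l=1+\beta\xi+\xi^2H(\xi)$, where $H=\sum_{j\ge2}c_j\xi^{j-2}$ and $0\le c_j\le\beta^j$. With $\mu_j=\av{\xi^j}=4^{-j}\binom{2j}{j}$, define
\[
\Delta=\beta+\av{(1-\xi)H}=\beta+\sum_{j\ge2}c_j(\mu_{j-2}-\mu_{j-1}).
\]
Here $(\mu_{j-2}-\mu_{j-1})/\mu_j\to0$ and $\Gamma=1+\beta/2+\sum_{j\ge2}c_j\mu_j$, so $\Delta=O(\Gamma)$. Also, for each $\delta>0$ there is a $j_0$, depending only on $\delta$, such that $\Delta\le\sum_{j=1}^{j_0}\beta^j+\delta\Gamma$. Thus $\Delta=o(\Gamma)$ as $\Gamma\to\infty$. By Eq.~\eqref{eq:two},
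\[
J_l(r)=\frac1r+\frac{\beta}{1+r}+\av{\frac{\xi^2H}{\xi+r^2(1-\xi)}}.
\]
For $0<r\le1$ we have $\xi\le\xi+r^2(1-\xi)\le1$. Together with $\av{\xi H}\le\Gamma+\av{(1-\xi)H}$, this yields
\begin{equation}\label{eq:J}
\Gamma\le J_l\le\frac1r+\Gamma+\Delta,\qquad \frac1{r^2}\le-J_l'\le\frac1{r^2}+\beta+2r\Delta.
\end{equation}

\emph{Rescaling.} Put $s=y/P^2$ in Eq.~\eqref{eq:crit}. Uniformly for $0<y\le7$, Taylor expansion gives
\[
\kappa(s)=1-\frac y6+O(P^{-2}),\qquad r=\frac{y}{2P}\big(1+O(P^{-2})\big),\qquad r\le\frac y{2P}.
\]
So the unique zero of $\kappa$ lies at $y=6+O(P^{-2})$. This proves the formula for $\varphi_P^*$, and shows that for large $P$ only $y<7$ can satisfy Eq.~\eqref{eq:crit}.

\emph{Below the threshold.} Let $\Gamma\le(3/8-\epsilon)P^3$. Then $\Delta=o(P^3)$. Wherever $\kappa>0$, Eq.~\eqref{eq:J} gives
\[
\frac{2\kappa}{P\theta_l}\le\frac{2\kappa}{P}\big(r+r^2(\Gamma+\Delta)\big)
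\le\frac{y^2}{2}\Big(1-\frac y6\Big)\frac{\Gamma+\Delta}{P^3}+O(P^{-2}).
\]
The maximum of $\frac{y^2}2(1-\frac y6)$ over $y>0$ is $8/3$, attained at $y=4$. The right side is thus at most $1-8\epsilon/3+o(1)$, which is less than $1-r^2$ for large $P$. By Eq.~\eqref{eq:crit}, $U_l=\emptyset$.

\emph{Above the threshold.} Let $\Gamma\ge(3/8+\epsilon)P^3$ and $y=4$. Then $\kappa=1/3+o(1)$, while
\[
\frac P2\theta_l\le\frac{P}{2r^2\Gamma}+\frac{P\beta}{2\Gamma}+\frac{Pr\Delta}{\Gamma}\le\frac1{3+8\epsilon}+o(1).
\]
Here we used $P=O(\Gamma^{1/3})$, $\beta=O(\log\Gamma)$, and $Pr\le2$. So $U_l\ne\emptyset$ for large $P$.

Finally, $1\le\Gamma_l/\Gamma_{l-1}\le(1+2\Lambda)^2$, so the two cases imply $\log\Gamma_{l^*}=3\log P+O(1)$. For equal lead times and $l=l^*$ we have $A=2l^*\log(1+2L/P)$, and $A\sim\log\Gamma_{l^*}$ gives the last claim.
\end{proof}

\subsubsection{Non-stationary Demand}

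A common trend removes the reversal at large widths, however small its slope is.

\begin{proposition}\label{prop:trend}
Let $\tau>0$, and let the coefficients have any distribution on $[0,1)$.
\begin{enumerate}
\item Suppose that $l\le l^*$, or that the coefficients lie in $[0,\varphi_P^*]$. Then $R_{l,q}(M+1)<R_{l,q}(M)$ for all $q\ge2$ and all widths
\[
M\ge M_l:=C_l\,\frac{\sqrt{C_l}-1}{\sqrt{C_l}+1}.
\]
For $l=1$ this covers every $M\ge1$ when $P\le6$, and every $M\ge P/2$ for any $P$.
\item For every $P$ and every layer $l$, $R_{l,2}$ is strictly decreasing from some width on. This width may depend on all the parameters and on the distribution.
\item The order $P$ in (i) is optimal. If $1\le M\le10^{-4}P$, then some two-point distribution and some $\tau>0$ give $R_{1,2}(2M)>R_{1,2}(M)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $n=M+1$ markets and write $C=C_l$. Put $v_i=V_{l-1}(\varphi_i)$, $S=\sum_iv_i$, $D=\sum_iD_l(\varphi_i)$, and
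\[
d_i=\frac{D_l(\varphi_i)}{D},\quad w_i=\frac{v_i+M\tau}{S+nM\tau},\quad X'=\frac{D}{S+nM\tau},\quad
\zeta'=\frac{nM\tau}{S+nM\tau},\quad\zeta=\frac{n^2\tau}{S+n^2\tau}.
\]
Note that $\zeta'<\zeta$. Let $X=(\Phi_l^{(n)})^2-1$, and let $X_{-i}$ be the same quantity for the network without market $i$. Then $X=X'(1-\zeta/n)$ and $X_{-i}=X'(1-d_i)/(1-w_i)$, so
\begin{equation}\label{eq:Q}
\frac1n\sum_iX_{-i}-X=\frac{X'Q}{n},\qquad Q=\zeta+\sum_i\frac{w_i-d_i}{1-w_i}.
\end{equation}

(i) Let $\bar d=\max_id_i\le C/(C+M)$ and $f_i=1/(1-\min\{w_i,\bar d\})$. Then $1\le f_i\le1+C/M$. If $f_i\neq1/(1-w_i)$, then $w_i>d_i$ and $f_i<1/(1-w_i)$. Since $w_i=(1-\zeta')v_i/S+\zeta'/n$, it follows that
\[
Q\ge\zeta+\sum_i(w_i-d_i)f_i=\zeta+(1-\zeta')\sum_i\Big(\frac{v_i}{S}-d_i\Big)f_i-\zeta'\sum_i\Big(d_i-\frac1n\Big)f_i.
\]
By hypothesis, $v_i$ and hence $f_i$ are nondecreasing in $\varphi_i$, while $D_l/V_{l-1}=\eta_l-1$ decreases. Eq.~\eqref{eq:cheb}, with weights $v_i/S$, shows that the first sum in the last expression is nonnegative.

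A set containing a fraction $x$ of the indices has $d$-mass at most $Cx/(Cx+1-x)$. Therefore
\[
\sum_i\Big(d_i-\frac1n\Big)^+\le\max_{0\le x\le1}\Big(\frac{Cx}{Cx+1-x}-x\Big)=\frac{\sqrt C-1}{\sqrt C+1}.
\]
The second sum equals $\sum_i(d_i-1/n)(f_i-1)$ and is thus at most $M_l/M$. For $M\ge M_l$ we obtain $Q\ge\zeta-\zeta'>0$. Jensen's inequality for $(1+x)^{q/2}$ and Eq.~\eqref{eq:Q} now give the claim. For $l=1$ and $P\le6$ we have $C_1\le3$, so $M_1\le3(2-\sqrt3)<1$. For $P\ge2$ we have $M_1<C_1=P/2$.

(ii) By Eq.~\eqref{eq:Q}, it suffices to show that $\E[X'Q]>0$ for large $n$. Let $n\ge2C$, so that $d_i\le C/n\le1/2$. Subtracting $\sum_i(w_i-d_i)=0$ from $Q$ gives
\begin{equation}\label{eq:Qlow}
Q=\zeta+\sum_i\Big(\frac{w_i^2(1-d_i)}{1-w_i}-w_id_i\Big)\ge\zeta+\frac12\sum_iw_i^2-\frac Cn.
\end{equation}
Fix $K$ with $p:=\Pr(v_1>K)\le8^{-8C}$, and let $N$ count the indices with $v_i>K$.

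Suppose $Q<0$. Then $\zeta'<C/n$ and $\sum_iw_i^2<2C/n$. The indices with $v_i\le K$ have total $w$-mass at most $\zeta'(1+K/(M\tau))$, which is at most $1/2$ for large $n$. The Cauchy--Schwarz inequality on the other indices gives $1/4\le N\sum_iw_i^2$, so $N>n/(8C)$. By a union bound over subsets,
\[
\Pr(Q<0)\le2^np^{n/(8C)}\le4^{-n}.
\]
Since $Q\ge-1/2$ and $X'\le\sup D_l/\tau$, the negative part of $X'Q$ has mean $O(4^{-n})$.

The event $N=0$ has probability at least $2^{-n}$. On it, $\zeta\ge n\tau/(K+n\tau)$, so $Q\ge1/2$ for large $n$ by Eq.~\eqref{eq:Qlow}. On the same event, $X'\ge\inf D_l/(K+M\tau)$. The positive part of $X'Q$ therefore has mean at least a positive constant times $2^{-n}/n$, which dominates $O(4^{-n})$.

(iii) Let $\varphi=0$ with probability $2^{-1/M}$, and $\varphi=\sqrt{1-1/P}$ otherwise. The pair $(V_0,2D_1/b_1)$ is then $(1,1)$ or $(P,\gamma P)$, where $\gamma=1-(1-1/P)^{P/2}\ge1-e^{-1/2}>1/3$. Take $\tau=\sqrt{MP}/M^2$ and put $\delta=\sqrt{M/P}\le1/100$. If $N$ out of $m\in\{M,2M\}$ markets are of the second kind, then
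\[
\frac2{b_1}\Big(\big(\Phi_1^{(m)}\big)^2-1\Big)=\frac{\gamma NP+m-N}{NP+m-N+m^2\tau}.
\]
For $N=0$ this is at most $\delta$. For $N\ge1$ it differs from $\gamma$ by at most $\max\{m,m^2\tau\}/P\le4\delta$. Its mean is thus within $4\delta$ of $\gamma/2$ for $m=M$, and within $4\delta$ of $3\gamma/4$ for $m=2M$. The second mean exceeds the first by at least $\gamma/4-8\delta>0$.
\end{proof}

\begin{rmk}
The proof of Proposition~5 in \citet{yu2022} adds $\tau$ to each market separately. This amounts to $M\tau$ in place of the term $M^2\tau$ in Eq.~\eqref{eq:bwe}; a trend shared by all markets contributes $M^2\tau$. With their convention, too, the result holds for all widths when $l=1$, $P\le2$, and the distribution on $[0,1)$ is nondegenerate. To see this, apply Lemma~\ref{lem:ratio}(a) with $B=V_0+\tau$ and $\eta=1+D_1/B$, and note that $D_1$ is nonincreasing for $P\le2$.
\end{rmk}

\section{Numerical Examples}\label{sec:num}

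\subsection{Setup}

We take stationary demand and two parameter settings that appear in \citet{yu2022}: $(L,P)=(4,2)$ and $(L,P)=(4,4)$. No simulation is needed. If $(1+L/P-zL/P)^l=\sum_jf_jz^j$, then Eq.~\eqref{eq:dyn} gives
\[
V_l(\varphi)=\frac1{1-\varphi^2}\sum_{j,k}f_jf_k\,\varphi^{P|j-k|}.
\]
We write $u=\varphi^2$.

\subsection{Numerical Results}

For $(L,P)=(4,2)$ we find $V_1=(1-u)^{-1}+12$ and $V_2=(1-u)^{-1}+240-72u$. Hence $l^*=2$, and $U_2$ is given by $0<u<1-1/\sqrt{72}$. By Proposition~\ref{prop:main}(iv), every nondegenerate distribution on $(0,0.93]$ makes the average BWE increase with the width from layer~3 on.

Table~\ref{tab:ex} shows the reversal when $u$ equals $0$ or $3/4$ with equal probability. The values of $(V_0,V_1,V_2,V_3)$ for the two kinds of market are $(1,13,241,5005)$ and $(4,16,190,3469)$.

\begin{table}[htb]
\centering
\caption{Mean square BWE $R_{l,2}(M)$ for $L=4$ and $P=2$, to three decimals}\label{tab:ex}
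\begin{tabular}{crrrl}
\toprule
Layer & $M=1$ & $M=2$ & $M=3$ & Direction\\
\midrule
1 & 8.500 & 7.150 & 6.625 & decreasing\\
2 & 15.207 & 15.034 & 14.977 & decreasing\\
3 & 19.513 & 19.587 & 19.612 & increasing\\
\bottomrule
\end{tabular}
\end{table}

For $(L,P)=(4,4)$, Eq.~\eqref{eq:root} gives $\varphi_4^*=(\sqrt2-1)^{1/2}\approx0.644$, and
\begin{align*}
dV_2/du&=(1-u)^{-2}+32-16u-24u^2,\\
dV_3/du&=(1-u)^{-2}+244-208u-312u^2+64u^3+80u^4.
\end{align*}
The first expression is positive on $[0,1)$: its polynomial part is positive for $u\le0.8$, and beyond that point the expression exceeds $25-8$. The second is convex on $[0.7,0.89]$, with endpoint values of about $-2.2$ and $-10.3$. Thus $l^*=3$ and $[0.84,0.94]\subseteq U_3$. For any nondegenerate distribution on this interval, each added market lowers the mean square BWE in the first three layers and raises it in all the others.

\section{Conclusions}\label{sec:conc}

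We have determined when width lowers the layer-wise BWE of order-up-to networks that serve independent AR(1) markets with heterogeneous nonnegative coefficients. The main findings are: (i) under stationary demand, width helps in every layer when persistence is at most $\varphi_P^*$, and this bound is sharp; (ii) with no bound on persistence, width lowers the mean square BWE for all distributions exactly up to layer $l^*$, which can be as low as two or three for ordinary parameters; and (iii) under a common nonzero linear trend, the mean square BWE eventually decreases with the width in every layer.

Our results do not settle moments of order $q<2$ in the single layer $l=l^*$ for general distributions, or under a trend. They also leave open coefficients of both signs when $P$ is odd. Correlated markets, and suppliers whose forecast windows differ, are natural next cases, since Eqs.~\eqref{eq:bwe} and~\eqref{eq:V} must then be modified.

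\begin{thebibliography}{99}\small

\bibitem[Burda et~al.(2016)]{burda2016}
Burda, Y., Grosse, R., Salakhutdinov, R., 2016. Importance weighted autoencoders. International Conference on Learning Representations.

\bibitem[Chen et~al.(2000)]{chen2000}
Chen, F., Drezner, Z., Ryan, J.K., Simchi-Levi, D., 2000. Quantifying the bullwhip effect in a simple supply chain: The impact of forecasting, lead times, and information. Management Science 46, 436--443.

\bibitem[Chen and Lee(2012)]{chen2012}
Chen, L., Lee, H.L., 2012. Bullwhip effect measurement and its implications. Operations Research 60, 771--784.

\bibitem[Cressie et~al.(1981)]{cressie1981}
Cressie, N., Davis, A.S., Folks, J.L., Policello, G.E., 1981. The moment-generating function and negative integer moments. The American Statistician 35, 148--150.

\bibitem[Dejonckheere et~al.(2003)]{dejonckheere2003}
Dejonckheere, J., Disney, S.M., Lambrecht, M.R., Towill, D.R., 2003. Measuring and avoiding the bullwhip effect: A control theoretic approach. European Journal of Operational Research 147, 567--590.

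\bibitem[Dominguez et~al.(2014)]{dominguez2014}
Dominguez, R., Framinan, J.M., Cannella, S., 2014. Serial vs.\ divergent supply chain networks: A comparative analysis of the bullwhip effect. International Journal of Production Research 52, 2194--2210.

\bibitem[Durbin(1959)]{durbin1959}
Durbin, J., 1959. A note on the application of Quenouille's method of bias reduction to the estimation of ratios. Biometrika 46, 477--480.

\bibitem[Gon\c{c}alves et~al.(2026)]{goncalves2026}
Gon\c{c}alves, F., Madrid, J., Ramos, A.P., 2026. Convex order, log-convexity and moments of averages of random variables. arXiv:2608.00813.

\bibitem[Lee et~al.(1997)]{lee1997}
Lee, H.L., Padmanabhan, V., Whang, S., 1997. Information distortion in a supply chain: The bullwhip effect. Management Science 43, 546--558.

\bibitem[Long et~al.(2026)]{long2026}
Long, C.X., Simchi-Levi, D., Zhu, F., Su, H., Calmon, A.P., Calmon, F.P., 2026. Reliability and effectiveness of autonomous AI agents in supply chain management. arXiv:2605.17036.

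\bibitem[Marshall and Proschan(1965)]{marshall1965}
Marshall, A.W., Proschan, F., 1965. An inequality for convex functions involving majorization. Journal of Mathematical Analysis and Applications 12, 87--90.

\bibitem[Osadchiy et~al.(2021)]{osadchiy2021}
Osadchiy, N., Schmidt, W., Wu, J., 2021. The bullwhip effect in supply networks. Management Science 67, 6153--6173.

\bibitem[Ouyang and Li(2010)]{ouyang2010}
Ouyang, Y., Li, X., 2010. The bullwhip effect in supply chain networks. European Journal of Operational Research 201, 799--810.

\bibitem[Sodhi and Tang(2011)]{sodhi2011}
Sodhi, M.S., Tang, C.S., 2011. The incremental bullwhip effect of operational deviations in an arborescent supply chain with requirements planning. European Journal of Operational Research 215, 374--382.

\bibitem[Y\"u et~al.(2022)]{yu2022}
Y\"u, J.-Z., Cai, C., Gao, J., 2022. Bullwhip effect of supply networks: Joint impact of network structure and market demand. arXiv:2208.04459.

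\end{thebibliography}
\end{document}
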